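# A Curvature-Penalized Framework for Integrating More Secondary Outcomes than Subjects into Primary Outcome Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary outcomes can sharpen a primary analysis when some coefficients in their working models are zero. The PEPSI theory of Deng et al. (2025) covers a fixed number of secondary outcomes and leaves inference with thousands of them open. Each outcome brings its own fitted model, and the second-order errors of these fits accumulate. We propose integration weights that penalize these errors.

We assume smooth working models of bounded dimension, tail and moment-comparison conditions, and separation of the nonzero coefficients from zero. We then prove asymptotic normality and consistency of the standard errors with up to $\exp(n^c)$ secondary outcomes, for some $c>0$. The models may be nonlinear, and the optimal weights need not be sparse or consistently estimable. No coefficient has a larger asymptotic variance than without integration.

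With suitable tuning, the PEPSI variance is attained when $K|\gamma^*|^2=o(n)$, where $K$ counts the zero coefficients and $\gamma^*$ contains the optimal weights. This rate is sharp. In a Gaussian example at the boundary, no estimator with centered normal limits under all local alternatives gains anything from the secondary outcomes. Finally, for estimating a mean under a Gaussian random-weights model with known signal-to-noise ratio, we obtain the exact average-case efficiency bound without this rate restriction, and we show that the proposed estimator attains it.

**Keywords:** Curvature, Data Integration, Leave-One-Out Estimation, Many Nuisance Parameters, Secondary Outcomes

## 1 Introduction

Biomedical studies usually record many outcomes besides the one that defines their main hypothesis. A biochemistry panel contributes dozens of such secondary outcomes. Proteomic or imaging data contribute thousands, often more than the number of participants. If a covariate has no effect on a secondary outcome, its estimated effect is pure sampling error. That error may be correlated with the error of the primary estimate and can then be used to reduce it.

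Chen et al. (2022, 2023) developed re-weighting methods for secondary outcomes based on user-specified restrictions. Deng et al. (2025) introduced PEPSI, which learns the zero coefficients from the data and projects the primary estimating function onto the resulting restrictions. Their Theorem 2 establishes asymptotic normality with a variance $V_{PEPSI}$ when the number $M$ of secondary outcomes is fixed. They caution that standard errors may be too small for very large $M$, and they list this as an unresolved theoretical problem.

Two lines of work bear on this problem. The first concerns many moment restrictions. Generalized empirical likelihood has been analyzed with a number of restrictions growing almost as fast as $n^{1/3}$ (Chang et al., 2015). Penalized versions accommodate more by retaining a sparse subset (Chang et al., 2021).

The second concerns control variates and covariate adjustment. Portier and Segers (2019) allow a growing number of control variates. Wager et al. (2016) derive the variance of ridge adjustment for Gaussian designs of dimension proportional to $n$. Lu et al. (2023) give model-free inference for dimension below, but comparable to, $n$. Abadie et al. (2025) study leave-one-out ridge adjustment and derive its exact variance.

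In this second line, the adjusting variables have exactly known means. With secondary outcomes, each adjusting variable comes from a separately fitted model, so the nuisance parameters can outnumber the subjects. We show that this changes what is statistically possible.

We propose CPSI, **C**urvature-**P**enalized **S**econdary outcome **I**ntegration. Under the smoothness, moment and separation conditions of Section 2.2, it has three properties.

1. It is asymptotically normal with consistent standard errors, even when $M$ is exponential in a small power of $n$ and the secondary models are nonlinear. Each coefficient is asymptotically at least as precise as without integration (Theorem 1).
2. Suitably tuned, it attains $V_{PEPSI}$ when $K|\gamma^*|^2=o(n)$ (Theorem 2). Curvature of the secondary models prevents any estimator from extending this guarantee to $K|\gamma^*|^2=O(n)$ (Theorem 3).
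3. For a mean under a Gaussian random-weights model, with tuning set by the signal-to-noise ratio, it attains the average-case efficiency bound. This bound applies even to an analyst who knows every secondary parameter (Theorem 4).

Several ingredients are borrowed. Leave-one-out ridge weighting comes from the adjustment literature above, and mixing with the unadjusted estimator appears in Jiang et al. (2023). Covariances between cross-fitted terms in proportional dimension were studied by Jiang et al. (2022). Our normal approximation follows Stein's method in the manner of Chatterjee (2008). Related limit theorems for cross-validation and cross-fitting are given by Austern and Zhou (2020), Fava (2026) and arXiv:2612.41595. Second-order expansions of estimating equations are classical (Newey and Smith, 2004). The contribution here is to control these expansions jointly over many fitted models when the weights are learned from the same subjects, and to determine the resulting limits on efficiency.

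## 2 Preliminaries

### 2.1 Notations and Basic Set-up

Let $Z$ contain all data on one subject. We have a main sample $Z_1,\dots,Z_n$ and two pilot samples of size $n_0=o(n)$ each, all i.i.d. The law of $Z$ and the number $M$ may change with $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

For $m=0,\dots,M$, the estimating function $g_m(Z;\theta)$ satisfies $Eg_m(Z;\theta_m^*)=0$. Index $0$ denotes the primary model, with $\theta_0^*=\beta_0\in\mathbb R^p$. Its root in the main sample is $\hat\beta_{naive}$. The working models need not be correctly specified.

We take every model to be just-identified. An over-identified function $g$ is first replaced by $(g-\mu,\ \dot g^T\mu)$, with parameter $(\theta,\mu)$ and true value $\mu=0$. Dots denote derivatives in $\theta$. With all functions evaluated at $\theta_m^*$, put
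$$B_m=E\dot g_m,\qquad s_m(z)=-B_m^{-1}g_m(z),$$
$$\kappa_m(z,z')=-B_m^{-1}\big[\{\dot g_m(z)-B_m\}s_m(z')+\{\dot g_m(z')-B_m\}s_m(z)+(E\ddot g_m)[s_m(z),s_m(z')]\big].$$
These are the first- and second-order influence functions. The kernel $\kappa_m$ is symmetric and has mean zero in each argument.

For $m\ge1$, let $H_m$ select the zero entries of $\theta_m^*$, and let $K$ be their total number. Define
$$\psi=s_0,\qquad G=(H_ms_m)_{m\ge1}\in\mathbb R^K,\qquad \kappa=(H_m\kappa_m)_{m\ge1}\in\mathbb R^K .$$
Let $\gamma^*=\{E(GG^T)\}^+E(G\psi^T)$. Then
$$V_{naive}=\operatorname{var}(\psi),\qquad V_{PEPSI}=\operatorname{var}(\psi-\gamma^{*T}G).$$

This is the variance in Theorem 2 of Deng et al. (2025). Their formula is the residual variance of $\psi$ after projection on all functions $u^Tg_m$, where $u$ is orthogonal to the Jacobian columns of the nonzero coefficients. In a just-identified model, these functions are spanned by $H_ms_m$. For an over-identified $g$ with Jacobian $B$, the augmented model has influence functions $-B^+g$ and $(I-BB^+)g$, which again give this span.

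### 2.2 Regularity Conditions

The positive constants below do not depend on $n$ or $m$.

**(C1) Smoothness and tails.** Each parameter set $\Theta_m$ is compact and convex, has dimension and diameter at most $C$, and contains a ball of radius $c$ around $\theta_m^*$. On $\Theta_m$, $|Eg_m(Z;\theta)|\ge c|\theta-\theta_m^*|$. The function $g_m$ and its first three derivatives are continuous in $\theta$ and bounded by $F_m(Z)\ge1$. For some $\alpha>0$ and all $q\ge2$, $\|F_0\|_q\le C_q$ and $\|F_m\|_q\le Cq^\alpha$ for $m\ge1$.

**(C2) Moment comparison.** We have $V_{PEPSI}\succeq cI$. For all $v$ and $q\ge2$,
$$\|v^TG\|_q\le C_q\{\|v^TG\|_2+(K/n)^{1/2}|v|\}.$$

**(C3) Separation.** Let $L_n=\{\log(Mn)\}^{\alpha+1/2}$. Then $L_n\le n^{1/2-c}$, and the threshold $\lambda_n$ satisfies $L_n/\sqrt n=o(\lambda_n)$. Every nonzero secondary coefficient has magnitude at least $2\lambda_n$.

**(C4) Tuning.** The ratio $\rho=n/n_0$ satisfies $\rho\to\infty$ and $\rho=n^{o(1)}$. The ridge parameter $a=a_n$ satisfies $a\ge c$.

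The moment inequality in (C2) holds for Gaussian $G$ with any covariance matrix. It also holds when $K\ge cn$ and the blocks of $G$ are conditionally centered and independent given the covariates. For fixed $M$ and a fixed law satisfying (C1), this inequality is automatic, and (C3) holds for large $n$ with $\lambda_n=n^{-1/4}$.

## 3 The CPSI Framework

### 3.1 Inference with Many Secondary Outcomes

For a sample $S$, let $P_S$ denote its average, and let $P_S^2$ average a kernel over all ordered pairs, including the diagonal. Let $\theta_m^S\in\Theta_m$ solve $P_Sg_m(\theta)=0$. Define $s_m^S$ and $\kappa_m^S$ by substituting $\theta_m^S$ and $P_S$ for $\theta_m^*$ and $E$.

We declare a secondary coefficient zero when its main-sample estimate has magnitude at most $\lambda_n$. This recovers all $H_m$ with probability tending to one (Lemma 1), so we keep the same notation for the selected pattern. The pseudo-values are
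$$G^S(z)=\big(H_m\{\theta_m^S+s_m^S(z)\}\big)_{m\ge1}.$$
Write $\hat G_i$, $\tilde G_i$ and $\check G_i$ for $G^S(Z_i)$ when $S$ is the main sample, the first pilot and the second pilot, respectively. Let $y_i=s_0^S(Z_i)$ with $S$ the first pilot.

**Step 1 (curvature).** For independent subjects $Z,Z'$, define
$$J=E\{\kappa(Z,Z')\kappa(Z,Z')^T\}+E\{\kappa(Z,Z)\kappa(Z,Z)^T\}.$$
Estimate $J$ by $\tilde J$, using $\kappa^S$, $P_S^2$ and $P_S$ from the first pilot. Set
$$\Pi=aKI+\rho^3\tilde J .$$

**Step 2 (weight construction).** For each subject in the main sample, compute
$$R_i=\Big(\Pi+\sum_{l\ne i}\tilde G_l\tilde G_l^T\Big)^{-1},\qquad \hat\gamma_i=R_i\sum_{l\ne i}\tilde G_ly_l^T,\qquad e_i=y_i-\hat\gamma_i^T\tilde G_i .$$

**Step 3 (variance estimation and integration).** Let $\check h_i=\hat\gamma_i^T\check G_i$ and $\check c_{ij}=\check G_i^TR_i\tilde G_j$. With $\circ$ denoting the entrywise product, define for $t\in[0,1]^p$
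$$\hat V(t)=\frac1n\sum_i(y_i-t\circ\check h_i)(y_i-t\circ\check h_i)^T+\frac1n\sum_{i\ne j}\check c_{ij}\check c_{ji}(t\circ e_i)(t\circ e_j)^T. \tag{1}$$
The $j$th diagonal entry depends only on $t_j$. Let $\hat t_j$ minimize it over $[0,1]$, and put
$$\hat\beta_{CPSI}=\hat\beta_{naive}-\hat t\circ\frac1n\sum_i\hat\gamma_i^T\hat G_i,\qquad \hat V=\hat V(\hat t). \tag{2}$$

> **Algorithm 1. Computing the CPSI estimator**
>
> Input: the three samples, $a$ and $\lambda_n$.
> 1. Fit each model separately in each sample and select the zero coefficients. If none is selected, return the naive estimator and its sandwich variance.
> 2. Compute $\Pi$ from the first pilot.
> 3. Compute all $\hat\gamma_i$ by one matrix inversion and rank-one updates.
> 4. Compute (1) and (2).
>
> Output: $\hat\beta_{CPSI}$ and $\hat V$.

The reason for Step 1 is as follows. The estimated zero coefficients have the expansion $P_nG+\frac12P_n^2\kappa+\cdots$. After weighting by $\gamma$, the second term has mean square of order at most $\gamma^TJ\gamma/n^2$. Since $J$ can have an eigenvalue of order $K$, this term can be as large as the primary sampling error once $K|\gamma|^2$ is of order $n$.

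The penalty suppresses the directions in which this happens. These are few: since $\operatorname{tr}\tilde J=O_p(K)$, only $O_p(\rho^3)$ eigenvalues of $\rho^3\tilde J$ exceed $aK$.

**Theorem 1.** *Under (C1)–(C4), there are matrices $V_n$, depending on the data only through the first pilot, with the following properties.*

*(i) $V_n^{-1/2}\sqrt n(\hat\beta_{CPSI}-\beta_0)$ converges in distribution to $N(0,I_p)$. The convergence also holds conditionally on the first pilot, in probability.*

*(ii) $\hat V-V_n=o_p(1)$. Hence $\hat V^{-1/2}\sqrt n(\hat\beta_{CPSI}-\beta_0)$ converges in distribution to $N(0,I_p)$.*

*(iii) $V_n\succeq V_{PEPSI}$, and $(V_n)_{jj}\le(V_{naive})_{jj}$ for every $j$.*

Theorem 1 restricts $M$ only through $\log M$ in (C3). It does not require the eigenvalues of $E(GG^T)$ to be bounded above or away from zero, and the weights need not converge. The second sum in (1) accounts for pairs of subjects, each of whom helps to learn the other's weights. All proofs are in the Supplementary Material.

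### 3.2 Attaining the PEPSI Variance

**Theorem 2.** *Suppose (C1)–(C4) hold, $a=\rho^3$, and $\rho^4K|\gamma^*|^2=o(n)$. Then*
$$\sqrt n(\hat\beta_{CPSI}-\beta_0)=n^{-1/2}\sum_i(\psi_i-\gamma^{*T}G_i)+o_p(1),\qquad \hat V-V_{PEPSI}=o_p(1).$$

Because $\rho$ may diverge arbitrarily slowly, a suitable tuning sequence exists whenever $K|\gamma^*|^2=o(n)$. For fixed $M$ and a fixed law, Theorem 2 gives the limit obtained by Deng et al. (2025). If the nonzero eigenvalues of $E(GG^T)$ are bounded away from zero, it covers every $M=o(n)$, with $\rho\sim\log(n/M)$.

Strong correlation permits many more outcomes. For instance, suppose $\psi$ and each entry of $G$ equal a common factor plus independent noise, with factor and noises standard normal. Then $K|\gamma^*|^2\le1$ for every $K$.

We next show that the rate is sharp. Let $X\sim N(1+\nu,1)$, $\tilde Y_m\sim N(\nu^2,1)$ for $m\le K$, and $\varepsilon\sim N(0,1)$ be independent. For known $\sigma,\tau>0$, let
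$$Y=\beta+\frac{\tau}{\sqrt K}\sum_{m=1}^K(\tilde Y_m-\nu^2)+\sigma\varepsilon,\qquad g_0=Y-\beta,\qquad g_m=\begin{pmatrix}X-\theta_{m1}\\ \tilde Y_m-(\theta_{m1}-1)^2-\theta_{m2}\end{pmatrix}. \tag{3}$$
Here $\theta_m^*=(1+\nu,0)^T$ and $G_m=\tilde Y_m-\nu^2-2\nu(X-1-\nu)$. Conditions (C1)–(C3) hold for $K=O(n)$ and $(\beta,\nu)$ near zero. Direct calculation gives
$$|\gamma^*|\le\tau,\qquad V_{naive}=\sigma^2+\tau^2,\qquad V_{PEPSI}=\sigma^2+\tau^2-\frac{\tau^2}{1+4K\nu^2}.$$

**Theorem 3.** *In model (3), let $K/n$ converge to a positive finite limit. Suppose an estimator $\check\beta$ has the following property: for every $(u,h)\in\mathbb R^2$, under $(\beta,\nu)=(u,h)/\sqrt n$, the variable $\sqrt n(\check\beta-\beta)$ converges in distribution to $N\{0,V(u,h)\}$ for some $V(u,h)$. Then $V$ is constant and $V\ge V_{naive}$.*

At $\nu=0$, the PEPSI formula gives $\sigma^2$, yet no such estimator realizes any of this gain. Thus $o(n)$ cannot be replaced by $O(n)$ in the condition on $K|\gamma^*|^2$. Model (3) has only two unknown parameters, so the loss does not come from learning a high-dimensional weight vector. It comes from the curvature shared by the secondary models, in exactly the direction penalized by $J$.

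### 3.3 Efficiency Beyond the PEPSI Range

We now show that fitting the secondary models costs nothing for typical weights. Let the secondary data have any law satisfying the parts of (C1)–(C3) that concern them, with $K\ge1$. Fix $\sigma,\tau>0$, put $a=\sigma^2/\tau^2$, and define
$$\ell(z)=G(z)^TE\Big\{\Big(aKI+\sum_{l=2}^nG_lG_l^T\Big)^{-1}\Big\}G(z),\qquad w=\frac{1+\ell}{1+E\ell},\qquad v_n=\sigma^2(1+E\ell).$$
Generate the primary outcome by
$$Y=\beta w+\gamma^TG+\sigma\varepsilon, \tag{4}$$
where $\varepsilon\sim N(0,1)$ is independent of the secondary data. The target is $\beta=EY$, with $g_0=Y-\beta$. The factor $w$ is the least favorable way of shifting this mean.

Draw $\gamma\sim N(0,\tau^2I/K)$ and $\beta\sim N(0,n^{-1/2})$ independently, once for the whole study. Probabilities in the next theorem include this draw.

**Theorem 4.** *In model (4), with (C4) in force, the following hold.*

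*(i) Let $\check\beta$ be any estimator based on all $n+2n_0$ subjects. It may depend on the true law of the secondary data. For every $x>0$,*
$$P(\sqrt n|\check\beta-\beta|\le x)\le2\Phi(x/\sqrt{v_n})-1+o(1).$$

*(ii) CPSI with $a=\sigma^2/\tau^2$ satisfies $V_n-v_n=o_p(1)$ and attains equality in (i).*

The excess $v_n-\sigma^2$ is the Bayes prediction risk of ridge regression, and the Gaussian prior is the familiar device used by Dicker (2016). If $G\sim N(0,I)$ and $K/n\to k\in(0,\infty)$, the known ridge risk formula shows that $v_n$ converges to the positive solution of
$$v=\sigma^2+\frac{\tau^2kv}{\tau^2+kv}.$$
For $k=\sigma=\tau=1$, the limit is about $1.618$. It lies strictly between the PEPSI value $1$ and the naive value $2$. Theorem 4 itself requires neither Gaussian secondary data nor linear secondary models.

## 4 Discussion

With many secondary outcomes, the curvature of their working models becomes a first-order issue. It can eliminate the whole gain in a particular direction, but only a few directions are affected. Penalizing them gives valid inference, retains the PEPSI variance up to the sharp rate, and is optimal in the random-weights model.

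The results have limitations. The tail and smoothness conditions are stronger than a fixed-$M$ theory needs. Condition (C3) excludes effects too small to distinguish from zero, and we claim no validity for them; see Leeb and Pötscher (2005). The comparison with the naive estimator is coefficient by coefficient. Theorem 4 is an average-case statement for a mean, and Theorems 2 and 4 use different values of $a$. Data-driven tuning and the finite-sample cost of the pilots remain to be studied, and we report no numerical experiments.

## Supplementary Material

The symbol $\lesssim$ hides constants that may depend on the moment order and on the conditions. We write $X\prec x_n$, or $X=O_\prec(x_n)$, if $\|X\|_q\lesssim n^\epsilon x_n$ for every $q$ and $\epsilon>0$, uniformly in all indices. Such bounds may be added and multiplied, and they are preserved by maxima over polynomially many terms. Note that $\rho\prec1$. Sums over $m$ run over the at most $K$ secondary models that have a zero coefficient. The case $K=0$ follows from Lemma 1 alone, so we assume $K\ge1$.

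### S1 Expansions of the Fitted Models

**Lemma 1.** *Let $S$ have size $n'\in\{n,n_0\}$, and put $\eta_m=\sum_{k=0}^2|(P_S-E)\partial^kg_m(\theta_m^*)|$. Then $\|\eta_m\|_q\lesssim n'^{-1/2}$. On an event $\mathcal E_S$ of probability tending to one, all roots exist, and $\delta_m=\theta_m^S-\theta_m^*$ satisfies, for all $m,z,z'$,*
$$|\delta_m|\lesssim\eta_m\lesssim L_n/\sqrt{n'},\qquad |\delta_m-P_Ss_m-\tfrac12P_S^2\kappa_m|\lesssim\eta_m^3, \tag{5}$$
$$|\delta_m+s_m^S(z)-s_m(z)-P_S\kappa_m(z,\cdot)|\lesssim F_m(z)\eta_m^2, \tag{6}$$
$$|s_m^S(z)-s_m(z)|\lesssim F_m(z)\eta_m,\qquad |\kappa_m^S(z,z')-\kappa_m(z,z')|\lesssim F_m(z)F_m(z')\eta_m. \tag{7}$$

*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|(P_S-E)f\|_q\le C\sqrt{q/n'}\,\|f\|_q$. This proves the moment bound.

Take $q=\log(Mn)$ and use Markov's inequality and a union bound. For $m=0$, use Chebyshev's inequality. It follows that any bounded number of averages per model, of functions dominated by $F_m$, simultaneously deviate by $O(L_n/\sqrt{n'})=o(1)$ with probability tending to one. Apply this to $F_m$, to the terms of $\eta_m$, and to $\dot g_m$ on a sufficiently fine fixed-radius net of $\Theta_m$. We obtain
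$$P_SF_m\le C,\qquad \sup_\theta\|(P_S-E)\dot g_m(\theta)\|\le c/2.$$

Drop the index $m$. By (C1), $\|B^{-1}\|\le1/c$. The map $\theta\mapsto\theta-B^{-1}P_Sg(\theta)$ is therefore a contraction of a small ball around $\theta^*$ into itself, so a root exists. Any root satisfies $c|\delta|\le|(P_S-E)g(\theta^S)|\le\eta+c|\delta|/2$, so $|\delta|\lesssim\eta$.

Taylor expansion gives
$$\delta=P_Ss-B^{-1}(P_S\dot g-B)\delta-\tfrac12B^{-1}(E\ddot g)[\delta,\delta]+O(\eta^3).$$
Substituting $\delta=P_Ss+O(\eta^2)$ on the right proves (5). Moreover,
$$g(z;\theta^S)=g(z)+\dot g(z)\delta+O\{F(z)\eta^2\},\qquad P_S\dot g(\theta^S)=P_S\dot g+(E\ddot g)[\delta,\cdot]+O(\eta^2).$$
Inserting these in $s^S$ and expanding the inverse to first order gives (6). The corresponding zeroth-order bounds for $g$, $\dot g$ and $\ddot g$ give (7). ∎

By (5) and (C3), the selected zero pattern is correct with probability tending to one. We therefore analyze the procedure that uses the true pattern.

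By (7) and the usual variance bound for a V-statistic, each entry of $\tilde J-J$ is bounded on $\mathcal E_S$ by a variable of $L^2$ norm $O(n_0^{-1/2})$. Hence, for every $\delta>0$ and large $n$, there is a set of first pilots, contained in $\mathcal E_S$ and of probability at least $1-\delta$, on which
$$\sum_m\eta_m^2\lesssim K/n_0,\qquad \eta_0\lesssim n_0^{-1/2},\qquad |\tilde J-J|\lesssim K/\sqrt{n_0},\qquad \operatorname{tr}\tilde J\lesssim K.$$
The constants depend on $\delta$. We call these pilots *good*. We condition on a good pilot, prove bounds uniformly over such pilots, and finally let $\delta\downarrow0$.

Normalize by setting
$$U_i=\Pi^{-1/2}G_i,\qquad k_{ij}=\Pi^{-1/2}\kappa(Z_i,Z_j),\qquad \Omega=E(UU^T)+I/n_0,\qquad |v|_\Omega^2=v^T\Omega v.$$
Define $\tilde U_i,\hat U_i,\check U_i$ in the same way. Minkowski's inequality, (7) and (C2) give
$$\|U\|_q+\|\tilde U\|_q+\|k_{ij}\|_q\lesssim a^{-1/2},\qquad \|\tilde U-U\|_q\lesssim(an_0)^{-1/2},\qquad \|y-\psi\|_q\lesssim n_0^{-1/2}, \tag{8}$$
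$$\|v^TU\|_q+\|v^T\tilde U\|_q\lesssim|v|_\Omega. \tag{9}$$
The curvature penalty gives
$$\|\Pi^{-1/2}J\Pi^{-1/2}\|\le\rho^{-3}+|\tilde J-J|/(aK)\lesssim\rho^{-3}. \tag{10}$$

### S2 Leave-One-Out Sums

In this section, $\psi$ and $y$ are any scalar functions of $Z$ with bounded moments of all orders and $E\psi=0$. We use only $EU=0$, the bounds on $U,\tilde U$ in (8), and (9). The arguments also apply with $\tilde U=U$ and $\rho=1$.

A superscript $(I)$ means that the subjects in a set $I$ of bounded size are deleted. Write $\Delta_kX=X-X^{(k)}$, and let $E_k$ integrate over $Z_k$ alone. Define
$$Q=\Big(I+\sum_l\tilde U_l\tilde U_l^T\Big)^{-1},\qquad b=Q\sum_l\tilde U_ly_l,$$
$$h_i=U_i^Tb^{(i)},\qquad e_i=y_i-\tilde U_i^Tb^{(i)},\qquad r_i=\psi_i-h_i .$$
For $i\ne j$, put $c_{ij}=U_i^TQ^{(i)}\tilde U_j$ and $\tilde c_{ij}=\tilde U_i^TQ^{(i)}\tilde U_j$. Let $\mathbf C,\tilde{\mathbf C}$ be the corresponding matrices, with zero diagonals. Every bound below also holds after deleting a bounded number of subjects.

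**Lemma 2.** *The variable $\chi=n\|\Omega^{1/2}Q\Omega^{1/2}\|$ satisfies $\|\chi\|_q\lesssim\rho$. Moreover,*
$$\|h_i\|_q+\|e_i\|_q\lesssim\rho^{1/2},\qquad \|c_{ij}\|_q+\|\tilde c_{ij}\|_q\lesssim\{\rho/(an)\}^{1/2},\qquad \|\mathbf C\|\prec n^{1/4},\qquad \|\tilde{\mathbf C}\|\prec1 .$$

*Proof.* We use the small-ball argument of Mendelson (2015). Consider vectors with $|v|_\Omega=1$ and $|v|^2\le\epsilon_0n_0$. For small $\epsilon_0$, (8) and (9) give $\|v^T\tilde U\|_2\ge1/2$ and $\|v^T\tilde U\|_4\lesssim1$. The Paley–Zygmund inequality then gives $E\min(|v^T\tilde U|,1)\ge c_0$, with $c_0>0$ independent of $\epsilon_0$.

By symmetrization and contraction, the expected uniform deviation of the corresponding sample means is $O(\epsilon_0^{1/2})$. Choose $\epsilon_0$ so that it is at most $c_0/4$. By the bounded differences inequality, with probability at least $1-e^{-cn}$, all these vectors satisfy $\sum_l(v^T\tilde U_l)^2\ge nc_0^2/4$.

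Every other vector with $|v|_\Omega=1$ has $|v|^2>\epsilon_0n_0$. Thus $Q^{-1}\succeq cn_0\Omega$ on this event. Since $\chi\le n\|\Omega\|\lesssim n$ always, the first claim follows.

Let $\mathbf U,\tilde{\mathbf U}$ have rows $U_i^T,\tilde U_i^T$. The inequalities $\Omega\preceq(\chi/n)Q^{-1}$, $Q\preceq I$ and $\tilde{\mathbf U}Q\tilde{\mathbf U}^T\preceq I$ imply
$$|Qv|_\Omega^2\le\frac\chi n|v|^2,\qquad \Big|Q\sum_l\tilde U_lz_l\Big|_\Omega^2\le\frac\chi n\sum_lz_l^2. \tag{11}$$
Apply (9) conditionally on all subjects except $i$, and then use (11). This gives the four entrywise bounds.

Finally, $Q^{(i)}=Q+Q^{(i)}\tilde U_i\tilde U_i^TQ$. Hence $\mathbf C=\mathbf UQ\tilde{\mathbf U}^T+D_1\tilde{\mathbf U}Q\tilde{\mathbf U}^T+D_2$, where $D_1,D_2$ are diagonal with norms $\prec1$. The same representation with $\tilde{\mathbf U}$ in place of $\mathbf U$ gives $\|\tilde{\mathbf C}\|\prec1$. Also,
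$$\|\mathbf UQ\tilde{\mathbf U}^T\|^2\le\|\mathbf UQ\mathbf U^T\|\le\chi\,|\mathbf U(n\Omega)^{-1}\mathbf U^T|\prec n^{1/2}.$$
Indeed, the last matrix has diagonal entries $\prec1$ and, by (9), off-diagonal entries $\prec n^{-1/2}$. ∎

The rank-one update formula gives
$$\Delta_kb=Q\tilde U_ke_k,\qquad \Delta_i\Delta_jb=-Q\tilde U_i\tilde c_{ij}e_j^{(i)}-Q\tilde U_j\tilde c_{ji}e_i^{(j)}, \tag{12}$$
$$\Delta_kh_i=c_{ik}e_k^{(i)},\quad \Delta_ke_i=-\tilde c_{ik}e_k^{(i)},\quad \Delta_kc_{ij}=-c_{ik}\tilde c_{kj}^{(i)},\quad \Delta_k\tilde c_{ij}=-\tilde c_{ik}\tilde c_{kj}^{(i)}, \tag{13}$$
for distinct indices. The first two differences in (13) are $\prec n^{-1/2}$, and the last two are $\prec n^{-1}$.

Suppose $E_iX_i=0$, also after further deletions. A term that omits $Z_k$ is orthogonal to one centered in $Z_k$. Therefore
$$E\Big(\sum_iX_i\Big)^2=\sum_iEX_i^2+\sum_{i\ne k}E(\Delta_kX_i\,\Delta_iX_k). \tag{14}$$

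**Lemma 3.** *Let $T=\sum_ir_i$, $\omega=ET^2/n$, and $\mathcal F=\sum_ir_i^2+\sum_{i,j}c_{ij}c_{ji}e_ie_j$. Then $\|\mathcal F/n-\omega\|_2\to0$, and $Ee^{\mathrm iuT/\sqrt n}-e^{-\omega u^2/2}\to0$ for each real $u$.*

*Proof.* Put $z_i=\sum_jc_{ij}c_{ji}e_j\prec1$. Expand each product in $\Delta_k\mathcal F$ using (13). The summands involving index $k$ itself contribute $O_\prec(1)$ in total. So do the terms with two or more differences, and the errors from dropping deletion superscripts. Thus
$$\Delta_k\mathcal F=-2e_k(\mathbf C^Tr)_k-2e_k(\tilde{\mathbf C}^Tz)_k-2\sum_{i,j}\tilde c_{kj}e_jc_{ji}e_ic_{ik}+O_\prec(1).$$
The double sum is a bilinear form in $\mathbf C$ whose two vectors have norms $\prec1$, so it is $\prec n^{1/4}$. Lemma 2 now gives $\sum_k(\Delta_k\mathcal F)^2\prec n^{3/2}$. The Efron–Stein inequality, $\operatorname{var}\mathcal F\le\sum_kE(\Delta_k\mathcal F)^2$, yields $\operatorname{var}(\mathcal F/n)\to0$.

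Next, $\Delta_kT=r_k-\sum_{i\ne k}\Delta_kh_i$ and $r_k=r_k^{(i)}-\Delta_ih_k$. With $d=Q\sum_k\tilde U_ke_kr_k$, we obtain
$$\sum_kr_k\Delta_kT=\sum_kr_k^2+\sum_{i\ne k}\Delta_ih_k\,\Delta_kh_i-\sum_iU_i^Td^{(i)}.$$
The first two terms equal $\mathcal F+O_\prec(\sqrt n)$. For the third,
$$\Delta_jd=Q\sum_{k\ne j}\tilde U_k\Delta_j(e_kr_k)+Q\tilde U_j(e_jr_j-\tilde U_j^Td^{(j)}).$$
By (11), $|d|_\Omega\prec1$ and $|\Delta_jd|_\Omega\prec n^{-1/2}$. By (9) and (14), the third term has $L^2$ norm $O(n^{1/2+\epsilon})$. Since $E(r_kT^{(k)})=0$, the left side has mean $n\omega$. Hence both $\mathcal F/n$ and $n^{-1}\sum_kr_k\Delta_kT$ differ from $\omega$ by $o(1)$ in $L^2$.

Apply (14) to $X_i=\Delta_kh_i$, $i\ne k$, using $\Delta_j\Delta_kh_i\prec n^{-1}$. This gives $\|\Delta_kT\|_2\lesssim n^\epsilon$. Also $\Delta_kT\prec\sqrt n$ and $r_k\prec1$. Splitting at $|r_k|=n^{1/4}$ therefore shows that $E\{|r_k|(\Delta_kT)^2\}=o(\sqrt n)$.

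For $\varphi(u)=Ee^{\mathrm iuT/\sqrt n}$, Taylor expansion now gives
$$\varphi'(u)=\frac{\mathrm i}{\sqrt n}\sum_kE\big[r_ke^{\mathrm iuT/\sqrt n}(1-e^{-\mathrm iu\Delta_kT/\sqrt n})\big]=-u\omega\varphi(u)+o(1),$$
uniformly on compact sets. Integrating this equation, with $\omega\ge0$ and $\varphi(0)=1$, finishes the proof. ∎

### S3 The Effect of Fitting the Secondary Models

**Lemma 4.** *For each coordinate of $y$,*
$$\sum_i\hat U_i^Tb^{(i)}-\sum_ih_i=O_p(\sqrt n\rho^{-3/2}),\qquad \frac1n\sum_i(\check h_i-h_i)^2=O_p(\rho^{-2}).$$

*Proof.* Comparing the ridge objective at $b$ and at zero gives $|b|^2\le\sum_ly_l^2$. Also $|\Delta_ib|\prec1$. Write
$$\sum_i(\hat U_i-U_i)^Tb^{(i)}=b^T\sum_i(\hat U_i-U_i)-\sum_i(\Delta_ib)^T(\hat U_i-U_i).$$
Since $P_Ss_m^S=0$, the average pseudo-value in the main sample is $(H_m\delta_m)_m$. Apply (5) to the first term and (6) to the second. On $\mathcal E_S$, the result is
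$$\frac1{2n}\sum_{i,j}(b^{(i)}+b^{(j)}-b)^Tk_{ij}+O_\prec(1). \tag{15}$$

The diagonal terms contribute $(2n)^{-1}\sum_ik_{ii}^Tb^{(i)}+O_\prec(1)$. By independence and (10), this is $O_p(\sqrt n\rho^{-3/2})$. Off the diagonal,
$$b^{(i)}+b^{(j)}-b=b^{(ij)}-\Delta_i\Delta_jb,$$
and we treat the two parts separately.

For a pair $I=\{i,j\}$, let $X_I=k_{ij}^Tb^{(I)}$. It is centered in both $Z_i$ and $Z_j$. The argument for (14) gives
$$E(X_IX_{I'})=E(\Delta_{I'\setminus I}X_I\cdot\Delta_{I\setminus I'}X_{I'}),$$
where $\Delta_A=\prod_{l\in A}\Delta_l$. By (10), $EX_I^2\lesssim n\rho^{-3}$. For $l\notin I$, (9) and (11) give
$$|k_{ij}^TQ^{(I)}\tilde U_l|\le|k_{ij}^TQ^{(I\cup\{l\})}\tilde U_l|\prec n^{-1/2}.$$
By (12), first differences of $X_I$ are therefore $\prec n^{-1/2}$, and second differences are $\prec n^{-1}$. Counting pairs $I,I'$ by the size of their overlap yields
$$E\Big(\sum_IX_I\Big)^2\lesssim n^3\rho^{-3}+n^{2+\epsilon}.$$
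This part of (15) has the required order.

For the other part, (12) and the symmetry of $k_{ij}$ give
$$-\frac1{2n}\sum_{i\ne j}k_{ij}^T\Delta_i\Delta_jb=\frac1n\sum_i\tilde U_i^TQ\zeta_i+O_\prec(1),\qquad \zeta_i=\sum_j\tilde c_{ij}e_jk_{ij}.$$
Each coordinate of $\kappa(z,z')$ is a sum of boundedly many products $f(z)f'(z')$ whose factors have bounded moments. There are $O(K)$ such products, and $\Pi\succeq cKI$. Thus
$$\sum_i|\zeta_i|^2\lesssim\frac1K\sum_{(f,f')}\max_if(Z_i)^2\,\|\tilde{\mathbf C}\|^2\sum_je_j^2f'(Z_j)^2\prec n.$$
By Cauchy–Schwarz, this part of (15) is $\prec1$. The first claim follows.

For the second pilot $S$, (6) gives, on $\mathcal E_S$,
$$\check h_i-h_i=b^{(i)T}\Pi^{-1/2}P_S\kappa(Z_i,\cdot)+O_\prec(n^{-1/2}).$$
The objects $b^{(i)}$, $Z_i$ and $S$ are independent, and $\kappa$ is centered in each argument. By (10), the first term has second moment $O(n\rho^{-3}/n_0)=O(\rho^{-2})$. ∎

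### S4 Proof of Theorem 1

Return to vector-valued $\psi$ and $y$. Let
$$N=\sum_i\hat\gamma_i^TG_i,\qquad T(t)=\sum_i\psi_i-t\circ N,\qquad V_n(t)=\operatorname{var}\{T(t)\}/n.$$
Let $t_j^*$ minimize $V_n(t)_{jj}$ over $[0,1]$, and set $V_n=V_n(t^*)$. For first pilots outside the event of Lemma 1, set $V_n=V_{naive}$.

Comparison with $t=0$ proves the upper bound in (iii). Further,
$$E\{T(t)\mid Z_i\}=\psi_i-t\circ(E\hat\gamma_i)^TG_i.$$
The sum of these conditional means is an orthogonal projection of $T(t)$. Hence $V_n(t)\succeq V_{PEPSI}$ for all $t$, which completes (iii).

Apply Lemma 3 to the scalar pair $u^T\psi$ and $u^T(t\circ y)$, for $u\in\mathbb R^p$. Since the eigenvalues of $V_n$ are bounded above and away from zero, $V_n^{-1/2}T(t^*)/\sqrt n$ converges to $N(0,I_p)$. The lemma also shows that (1), with $\psi_i,h_i,c_{ij}$ in place of $y_i,\check h_i,\check c_{ij}$, equals $V_n(t)+o_p(1)$. This holds uniformly in $t$, because both sides are quadratic polynomials.

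These substitutions are negligible. In the first sum of (1), Lemmas 2 and 4, (8) and Cauchy–Schwarz bound their effect by $O_p(\rho^{-1/2})$. For the second sum,
$$\sum_{j\ne i}(\check c_{ij}-c_{ij})^2\le|\check U_i-U_i|^2\prec n^{-1}$$
on the second pilot's event $\mathcal E_S$. Together with $|\mathbf C|\prec\sqrt n$ and $\max_i|e_i|\prec1$, this bounds their effect by $O_\prec(n^{-1/2})$. Therefore
$$\sup_t|\hat V(t)-V_n(t)|=o_p(1).$$

The function $V_n(t)_{jj}$ is quadratic in $t_j$ with leading coefficient $EN_j^2/n$. Optimality of $t_j^*$ on an interval implies
$$(t_j-t_j^*)^2EN_j^2/n\le V_n(t)_{jj}-V_n(t^*)_{jj}. \tag{16}$$
At $t=\hat t$, the right side is $o_p(1)$. Hence $(\hat t-t^*)\circ N=o_p(\sqrt n)$, and $V_n(\hat t)-V_n=o_p(1)$ by Cauchy–Schwarz.

Finally, (5) for $m=0$ and Lemma 4 give
$$\sqrt n(\hat\beta_{CPSI}-\beta_0)=T(t^*)/\sqrt n+o_p(1).$$
This proves (i) and (ii). ∎

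### S5 Proof of Theorem 2

Work with one coordinate and put $b^*=\Pi^{1/2}\gamma^*$. Then $|b^*|^2\lesssim\rho^3K|\gamma^*|^2=o(n_0)$, so $|b^*|_\Omega\lesssim1$.

Let $x=y-\tilde U^Tb^*$ and $x^\circ=\psi-U^Tb^*$. Both have bounded moments by (9). Also $E(Ux^\circ)=0$, and $\|x-x^\circ\|_q\lesssim\rho^{-3/2}$ by (8). We have
$$b^{(1)}-b^*=Q^{(1)}\Big(\sum_{l\ne1}\tilde U_lx_l-b^*\Big),\qquad |Q^{(1)}v|_\Omega\le\frac{\chi^{(1)}}n|\Omega^{-1/2}v|.$$
Using (8), (9) and $\Omega^{-1}\preceq n_0I$, we bound the mean, fluctuation and penalty terms:
$$|\Omega^{-1/2}E(\tilde Ux)|\lesssim\|x-x^\circ\|_2+\sqrt{n_0}\|\tilde U-U\|_2\lesssim\rho^{-3/2},$$
$$\Big\|\frac1n\Omega^{-1/2}\sum_{l\ne1}\{\tilde U_lx_l-E(\tilde Ux)\}\Big\|_4\lesssim\Big(\frac{n_0}{an}\Big)^{1/2}=\rho^{-2},\qquad \frac{|\Omega^{-1/2}b^*|}n=o(\rho^{-1}).$$
Since $\|\chi^{(1)}\|_4\lesssim\rho$, it follows that $E|b^{(1)}-b^*|_\Omega^2\to0$.

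Lemma 2 and (13) give $n\|\Delta_2h_1\|_2^2\lesssim\rho^2/a\to0$. By (14), $N-\sum_i\gamma^{*T}G_i$ has $L^2$ norm $o(\sqrt n)$. Hence $V_n(\mathbf 1)-V_{PEPSI}\to0$.

Since $V_n\succeq V_{PEPSI}$, inequality (16) at $t=\mathbf 1$ shows that $(\mathbf 1-t^*)\circ N$ also has $L^2$ norm $o(\sqrt n)$. Both conclusions now follow from Section S4. ∎

### S6 Proof of Theorem 3

We use analytic continuation, as in the classical characteristic-function proof of the convolution theorem. Let $c_n=(K/n)^{1/2}\to c_*>0$.

The sample means of $X-1$, $K^{-1/2}\sum_m\tilde Y_m$ and $(Y-\tau K^{-1/2}\sum_m\tilde Y_m)/\sigma$ are sufficient. After multiplication by $\sqrt n$, they form a normal vector $W_n$ with identity covariance. Its mean converges to
$$\mu(u,h)=\big(h,\ c_*h^2,\ (u-\tau c_*h^2)/\sigma\big)^T.$$
Including the pilots does not change this limit.

Under $(0,0)$, pass to a subsequence along which $(\sqrt n\check\beta,W_n)$ converges in distribution to $(T,W)$. The likelihood ratios are uniformly integrable. Thus, with $L=\exp(\mu^TW-\mu^T\mu/2)$,
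$$E(e^{\mathrm itT}L)=\exp\{\mathrm itu-t^2V(u,h)/2\},\qquad V(u,h)=E\{(T-u)^2L\}.$$
Since $T$ and $W$ are each normal, both expectations are entire functions of $(u,h)\in\mathbb C^2$. The first identity therefore extends to $\mathbb C^2$.

For complex $\mu$, $E|L|=\exp(|\operatorname{Im}\mu|^2/2)$. Taking absolute values gives, for every real $t$,
$$-t\operatorname{Im}u-\tfrac12t^2\operatorname{Re}V(u,h)\le\tfrac12|\operatorname{Im}\mu(u,h)|^2. \tag{17}$$
Letting $|t|\to\infty$ shows that $\operatorname{Re}V\ge0$ on $\mathbb C^2$. Liouville's theorem, applied to $e^{-V}$, shows that $V$ is constant.

Now take $u=\mathrm i(\sigma^2+\tau^2)$ and $h=\tau/(2c_*\delta)+\mathrm i\delta$. Then $|\operatorname{Im}\mu|^2=\delta^2+\tau^2+\sigma^2$. Setting $t=-1$ in (17) and letting $\delta\downarrow0$ gives $V\ge\sigma^2+\tau^2$. ∎

### S7 Proof of Theorem 4

**Part (i).** Use all $n'=n+2n_0$ subjects, and put $U_i^\circ=G_i/\sqrt{aK}$. By (C2), Section S2 applies with $U=\tilde U=U^\circ$ and $\rho=1$. We mark its quantities by $\circ$.

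Let $A=(I+\mathbf U^\circ\mathbf U^{\circ T})^{-1}$ and $\mathbf w=(w_i)_i$. Given $\beta$ and the secondary data, the outcome vector is $N(\beta\mathbf w,\sigma^2A^{-1})$. The posterior of $\beta$ is therefore normal with precision $\sqrt n+\mathbf w^TA\mathbf w/\sigma^2$.

Put $\ell_i=U_i^{\circ T}Q^{\circ(i)}U_i^\circ$. Block inversion gives
$$A_{ii}=(1+\ell_i)^{-1},\qquad A_{ij}=-A_{ii}c_{ij}^\circ\quad(i\ne j). \tag{18}$$
Deleting subject $k$ changes $\ell_i$ by at most $(U_i^{\circ T}Q^{\circ(ik)}U_k^\circ)^2$. By (9) and (11), this has $L^2$ norm $O(1/n)$, for every sample size between $n$ and $n'$. Delete $2n_0$ subjects one at a time, and then apply the Efron–Stein inequality given $Z_i$. This yields
$$\|\ell_i-\ell(Z_i)\|_2\lesssim n_0/n+n^{-1/2}\to0.$$
Hence $w_iA_{ii}-(1+E\ell)^{-1}\to0$ in $L^2$.

Let $h_i^w=\sum_jc_{ij}^\circ w_j$, which is $h_i^\circ$ for the response $w$. Lemma 2, (13) and (14) give $\|h_i^w\|_2\lesssim1$ and $\sum_ih_i^w=O_p(\sqrt n)$. Since $Ew=1$,
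$$\frac{\mathbf w^TA\mathbf w}n=\frac1n\sum_iw_iA_{ii}(w_i-h_i^w)=\frac1{1+E\ell}+o_p(1).$$
The posterior variance of $\sqrt n\beta$ is thus $v_n+o_p(1)$. An interval of fixed length has the largest normal probability when centered at the mean. This proves (i).

**Part (ii).** Put $\xi=\gamma^TG+\sigma\varepsilon$. Given the secondary data, $\xi$ is normal with variance $\sigma^2+\tau^2|G|^2/K$. Thus $\xi$ and $Y$ have bounded moments under the joint law. Apply Markov's inequality to each integer moment, with summable failure probabilities. It follows that the primary model satisfies (C1) on a set of $(\beta,\gamma)$ of arbitrarily high prior probability. Since $V_{PEPSI}\ge\sigma^2$, Theorem 1 applies there.

With $\tilde\beta$ denoting the first-pilot estimate,
$$(\psi,y)=(\xi,\xi)+\beta(w-1,w-1)+(\beta-\tilde\beta)(0,1).$$
The sum $T$ is linear in this pair. By (14), the last two terms change $V_n(1)^{1/2}$ by $O\{n^\epsilon(|\beta|+|\beta-\tilde\beta|)\}=o_p(1)$. To bound $V_n(1)$, we may therefore take $\psi=y=\xi$.

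Fix the secondary data of a good pilot, and average over $\gamma$ and the main sample. The bounds of Lemma 2 remain valid, because $\gamma$ is independent of the secondary data. By (14),
$$EV_n(1)=Er_1^2+(n-1)E(c_{12}c_{21}e_1e_2)+o(1). \tag{19}$$

Delete subject 1, and let $\mathbf G,\tilde{\mathbf G},\boldsymbol\xi$ collect the remaining rows. Define
$$\gamma^\circ=(aKI+\mathbf G^T\mathbf G)^{-1}\mathbf G^T\boldsymbol\xi,\qquad \mathbf x=\boldsymbol\xi-\mathbf G\gamma^\circ,\qquad \mathbf D=\tilde{\mathbf G}-\mathbf G .$$
The normal equations give
$$R_1^{-1}(\hat\gamma_1-\gamma^\circ)=\mathbf D^T\mathbf x-\tilde{\mathbf G}^T\mathbf D\gamma^\circ-\rho^3\tilde J\gamma^\circ.$$
The matrix $R_1^{-1}$ dominates each of $aKI$, $\tilde{\mathbf G}^T\tilde{\mathbf G}$ and $\rho^3\tilde J$. Therefore
$$|\Pi^{1/2}(\hat\gamma_1-\gamma^\circ)|_\Omega^2\le\frac{3\chi^{(1)}}n\Big\{\frac{|\mathbf D^T\mathbf x|^2}{aK}+|\mathbf D\gamma^\circ|^2+\rho^3\gamma^{\circ T}\tilde J\gamma^\circ\Big\}.$$

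Given the secondary data, $\mathbf x$ and $\gamma^\circ$ are centered, with covariances at most $\sigma^2I$ and $\tau^2I/K$. The conditional mean of the expression in braces is thus $\lesssim(|\mathbf D|^2+\rho^3\operatorname{tr}\tilde J)/K\prec1$. The same covariance bound gives $\|(\tilde G_1-G_1)^T\gamma^\circ\|_2\lesssim n_0^{-1/2}$. By (9), the oracle residual $e_1^\circ=\xi_1-G_1^T\gamma^\circ$ satisfies
$$\|r_1-e_1^\circ\|_2+\|e_1-e_1^\circ\|_2\lesssim n^{-1/2+\epsilon}.$$

Now form $A$ from the main sample only. By (18), $e_i^\circ=\sum_jA_{ij}\xi_j/A_{ii}$. Given the secondary data, $e_i^\circ$ and $e_j^\circ$ have covariance $\sigma^2A_{ij}/(A_{ii}A_{jj})$. For $i=j$, its expectation is $v_n$. For $i\ne j$, it is $\prec n^{-1/2}$. The product $c_{12}c_{21}\prec n^{-1}$ depends only on the secondary data. Hence (19) equals $v_n+o(1)$.

We have $\sigma^2\le V_n\le V_n(1)$, and $v_n$ is bounded. Every subsequence therefore has a further subsequence along which $v_n\to v$ and $V_n$ converges in distribution to some $V_\infty\ge\sigma^2$ with $EV_\infty\le v$. Part (i) and the conditional convergence in Theorem 1 give
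$$E\{2\Phi(x/\sqrt{V_\infty})-1\}\le2\Phi(x/\sqrt v)-1\qquad(x>0).$$
Divide by $x$ and let $x\downarrow0$ to obtain $EV_\infty^{-1/2}\le v^{-1/2}$. Jensen's inequality gives $EV_\infty^{-1/2}\ge(EV_\infty)^{-1/2}\ge v^{-1/2}$. Strict convexity forces $V_\infty=v$ almost surely.

Thus $V_n-v_n=o_p(1)$, and equality in (i) follows from Theorem 1. ∎

## References

Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics*, 185, 283–304.

Chang, J., Shi, Z. and Zhang, J. (2021). Culling the herd of moments with penalized empirical likelihood. arXiv:2108.03382.

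Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability*, 36, 1584–1610.

Chen, C., Han, P. and He, F. (2022). Improving main analysis by borrowing information from auxiliary data. *Statistics in Medicine*, 41, 567–579.

Chen, C., Wang, M. and Chen, S. (2023). An efficient data integration scheme for synthesizing information from multiple secondary datasets for the parameter inference of the main analysis. *Biometrics*.

Deng, D., Han, P., Chen, S., Wang, M. and Chen, C. (2025). A new integrative learning framework for integrating multiple secondary outcomes into primary outcome analysis: a case study on liver health. arXiv:2507.18865.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1–37.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

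Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Jiang, L., Li, L., Miao, K. and Zhang, Y. (2023). Adjustment with many regressors under covariate-adaptive randomizations. arXiv:2304.08184.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21, 21–59.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62, article 21.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72, 219–255.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56, 1168–1186.

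*The variance of cross-validation in the proportional regime: exact laws and critical learners.* arXiv:2612.41595.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences*, 113, 12673–12678.
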